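# On the fastest networks for learning to coordinate with bounded rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups of boundedly rational agents often have to abandon an established action for a better one, and they have limited time to do so. We consider $N$ agents who use Log Linear Learning in a binary network coordination game with a unique risk-dominant action. We ask which network brings all of them to that action soonest, with a prescribed probability and from the worst initial profile. For fixed payoffs and fixed rationality, we prove that the least possible time is $(c+o(1))\log N$ as $N\to\infty$, where $c$ is explicit and independent of the rationality. This time is attained with an average degree within $o(1)$ of the least that permits coordination in unlimited time. In contrast, every regular network needs time $\exp(\Omega(\log^2N))$, and so does every network that maximizes the stationary probability of success for its number of links. Finally, the least rationality with which some network meets a deadline $T$ is $(C+o(1))(\log\log T)^2/\log T$, with $C$ explicit, whenever $2c\log N\le T\le\exp(N^{o(1)})$. We conclude that fast coordination requires a few weakly connected agents.

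## I. Introduction

A team of robots, firms or people may be settled on one way of acting when another would serve it better. No member gains by switching alone, so the change must begin with mistakes and then spread along the links of the network. The designer therefore faces two competing demands. Agents need many neighbors, so that they rarely err once the group has switched. But agents with many neighbors also rarely make the mistakes that start the switch.

The first demand has been studied for Log Linear Learning (LLL) [4] with a finite rationality parameter $\beta$. Zhang and Vasconcelos [1], [2] ask for networks on which all agents play the optimal equilibrium with probability at least $1-\delta$, using as little rationality as possible. They show that links can substitute for rationality, and they argue that regular networks are best for a given number of links. Wang, Akyol and Vasconcelos [3] study the optimality of regular networks for small $\beta$ and for large $N$. They also show that $\beta=O(d^{-1}\log N)$ suffices on $d$-regular networks. These results concern the stationary distribution.

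The second demand has been studied since Ellison [5] compared the ring with the complete graph. Morris [6] characterized when best responses spread from a finite set. Montanari and Saberi [7] expressed the convergence time on a given graph through its tilted cutwidth, in the limit $\beta\to\infty$. Young [8] showed that small autonomous groups lead to fast adoption by most of the population. Topology-free bounds on the time until a given proportion adopts, for sufficiently large noise or payoff advantage, appear in [9], [10]. Mixing times are bounded in [11]. These works do not determine the best time that a designer can achieve when all agents must agree at a given finite rationality.

In this paper, we solve that problem asymptotically in $N$, for fixed $\delta$ and a fixed normalized task difficulty $q\in(0,1/2)$. Time is measured in revisions per agent, from the worst initial profile. For every fixed $\beta>0$, the optimal time is $(c_q+o(1))\log N$, where

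$$
c_q:=1+\frac1{\lambda_q},\qquad \lambda_q:=\max_{q<p<1/2}\ \frac{\log\frac{1-p}{p}}{\log\frac{p}{p-q}}. \tag{1}
$$

It can be attained with only $o(N)$ more links than the steady state requires. Regular networks, and the networks that are optimal in the steady state, need superpolynomial time. More generally, we give matching bounds under a constraint on the minimum degree, for $N^{-o(1)}\le\beta=o(\log N)$ (Theorems 1–3, which state the admissible degrees). These bounds yield the finite-time counterpart of the minimum rationality of [1]. For a deadline $N^a$ with fixed $a>0$, regular networks need $\beta=\Omega(\log N)$, whereas the best networks need $\beta=\Theta((\log\log N)^2/\log N)$.

Our networks start the switch in a small, weakly connected group and carry it outward through growing layers. The idea of a seed that launches a wave comes from spatial coupling in coding theory and statistical physics [12], [13]. Here no agent is pinned or given different payoffs, so the seed must come from the graph alone.

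## II. Problem setup

### A. Coordination games over networks

Let $\mathcal G=([N],\mathcal E)$ be a simple undirected graph. Agent $i$ has neighbors $\mathcal N_i$, degree $d_i$ and action $a_i\in\{0,1\}$. As in [1], its payoff is

$$
U_i(a)=a_i(y_i-qd_i),\qquad y_i:=\sum_{j\in\mathcal N_i}a_j,
$$

where $q=\theta/N$ is the normalized task difficulty. The game has the exact potential $\Phi(a)=\sum_{\{i,j\}\in\mathcal E}a_ia_j-q\sum_i d_ia_i$.

We fix $q\in(0,1/2)$, so that $\Phi$ is maximized at the all-ones profile $\mathbf 1$. Exchanging the two actions covers $q\in(1/2,1)$. Our lower bounds hold for all graphs, and the networks we construct are connected.

### B. Log Linear Learning and the coordination time

Each agent revises at the rings of an independent Poisson clock of rate one. A unit of time thus contains $N$ steps of the chain in [1] on average. At a revision, agent $i$ draws an independent *shock* $\xi$ with distribution function $\sigma(x)=1/(1+e^{-x})$. It plays $1$ if and only if

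$$
\beta(y_i-qd_i)+\xi>0 .
$$

The resulting process $A(t)$ is reversible with respect to $\mu_{\mathcal G}\propto e^{\beta\Phi}$.

Put $\gamma:=(1-q)\beta$. For $S\subseteq[N]$, let $\operatorname{vol}(S)=\sum_{i\in S}d_i$, and let $e(S)$ count the links inside $S$. If $S$ is the set of agents playing $0$ in $a$, then

$$
\frac{\mu_{\mathcal G}(a)}{\mu_{\mathcal G}(\mathbf 1)}=\omega(S):=e^{-\gamma\operatorname{vol}(S)+\beta e(S)}. \tag{2}
$$

**Definition 1.** Fix $\delta\in(0,1)$. A network is *reliable* if $\mu_{\mathcal G}(\mathbf 1)\ge1-\delta$. Its *coordination time* is

$$
T_{\mathcal G}:=\inf\Big\{t\ \Big|\ \min_a\mathbb P_a\big(A(t)=\mathbf 1\big)\ge1-\delta\Big\}.
$$

**Lemma 1 (Monotonicity and censoring).** The following statements hold. They remain true for the process on the other agents when some agents are frozen at fixed actions.

1. Copies of the process driven by the same clocks and shocks preserve the coordinatewise order.
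2. $\mathbb P_{\mathbf 0}(A(t)=\mathbf 1)$ is nondecreasing in $t$, and $\mathbb P_{\mathbf 0}(A(t)=\mathbf 1)\le\mu_{\mathcal G}(\mathbf 1)\le\mathbb P_{\mathbf 1}(A(t)=\mathbf 1)$.
3. Start from $\mathbf 0$, and suppress revisions according to a deterministic schedule of who may revise when. The resulting profile at time $t$ is stochastically dominated by $A(t)$.

*Proof.* The revision rule is increasing in $y_i$, which gives 1. Statement 2 follows from 1, the Markov property and stationarity. Statement 3 is the censoring inequality of Peres and Winkler [14, Theorem 1.1], with the order reversed, applied conditionally on the clocks. ∎

Thus the worst initial profile is $\mathbf 0$, and $T_{\mathcal G}=\infty$ unless $\mathcal G$ is reliable.

### C. Scaling

Limits are taken as $N\to\infty$ with $q,\delta$ fixed, and error terms are uniform over networks. The rationality $\beta>0$ may depend on $N$. We write

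$$
\Delta:=\log\frac1{1-\delta},\qquad \bar d:=\frac{\log N}{\gamma},\qquad k_\beta:=\frac{\log(1+1/\beta)}{\gamma},\qquad C_q:=\frac{q^2}{2(1-q)^2}.
$$

If $\beta=o(\log N)$, then $\bar d\to\infty$. If also $\beta\ge N^{-o(1)}$, then $\bar d=N^{o(1)}$ and $k_\beta=o(\bar d)$. Every fixed $\beta$ satisfies both conditions.

## III. The connectivity required for reliability

Let $f(x):=\log(1+e^{-\gamma x})$ for $x\ge0$, and let $\hat f$ interpolate $f$ linearly between the integers. Both functions are convex and decreasing. Since $\gamma/2\le-f'/f\le\gamma$, we have $e^{-\gamma}\le f(j+1)/f(j)\le e^{-\gamma/2}$. Hence

$$
\frac{\gamma}{2(1+\gamma)}\le-\frac{\hat f'}{\hat f}\le e^{\gamma}. \tag{3}
$$

For large $N$, define $d^\circ$ by $N\hat f(d^\circ)=\Delta$. Then $|d^\circ-\bar d|\le1+O(1/\gamma)$, so $d^\circ\sim\bar d$ when $\beta=o(\log N)$.

**Lemma 2.** Every network satisfies $\log(1/\mu_{\mathcal G}(\mathbf 1))\ge\sum_if(d_i)$. A reliable network has average degree at least $d^\circ$, and satisfies

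$$
\sum_ie^{-\gamma d_i}\le2\Delta. \tag{4}
$$

*Proof.* By (2), $1/\mu_{\mathcal G}(\mathbf 1)=\sum_S\omega(S)\ge\prod_i(1+e^{-\gamma d_i})$. Reliability therefore gives $\sum_if(d_i)\le\Delta$. The remaining claims follow from Jensen's inequality for $\hat f$ and from $f(x)\ge e^{-\gamma x}/2$. ∎

**Lemma 3.** Suppose $N^{-o(1)}\le\beta=o(\log N)$. Let all agents in a set $B$ have degrees in $\{d,d+1\}$, where $d\ge d^\circ-1$. Freeze the other agents at $1$. The stationary probability $\mu_B$ that all of $B$ plays $1$ satisfies

$$
\log(1/\mu_B)\le\sum_{i\in B}f(d_i)+N^{-1+o(1)}.
$$

*Proof.* The weight $\omega$ is multiplicative over connected components. Hence $1/\mu_B\le\prod_S(1+\omega(S))$, where $S$ ranges over the nonempty connected subsets of $B$. Singletons contribute $\sum_{i\in B}f(d_i)$ to the logarithm.

There are at most $N(d+1)^{2s}$ connected subsets of size $s$, since each is traced by a walk around a spanning tree. The bounds $e(S)\le s^2/2$ and $e(S)\le\operatorname{vol}(S)/2$ show that their total weight is at most

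$$
N(d+1)^{2s}\min\big\{e^{-\gamma ds+\beta s^2/2},\ e^{-(1/2-q)\beta ds}\big\}.
$$

Both expressions decrease with $d$ in the range considered, so we may take $d\sim\bar d$. For each fixed $s\ge2$, the first is $N^{1-s+o(1)}$. The second is at most $N^{1-(1/2-q)s/2}$, and its sum over $s>4/(1/2-q)$ is $O(1/N)$. ∎

## IV. A speed limit for every network

The constant in (1) has a simple interpretation. Arrange the agents in layers, each agent having a fraction $p$ of its links in the preceding layer and the rest in the next one. The layers then grow by the factor $(1-p)/p$. A layer prefers to switch a time $\ell$ after the preceding one does, where $p(1-e^{-\ell})=q$. The best growth rate of such a wave is $\lambda_q$. After the wave, a further time $\log N$ passes before everyone has revised. We show that no other architecture does better.

### A. Threshold contagion

Consider first a process without shocks. Fix a threshold $r>0$ and a set $V_0$ of seeds, which are *active* from time $0$. Any other agent $v$ becomes *ready* at the first time $\tau_v$ at which at least $rd_v$ of its neighbors are active. It becomes permanently active at its next clock ring. For $\lambda>0$, let

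$$
\rho(\lambda):=\max_{\ell\ge0}\frac{1-e^{-\ell}}{1+e^{\lambda\ell}} .
$$

**Proposition 1.** If every agent outside $V_0$ has degree at least $D\ge1$, then for every $\lambda>0$,

$$
\big(r-\rho(\lambda)-D^{-1/2}\big)\ \mathbb E\sum_{v\notin V_0}d_ve^{-\lambda\tau_v}\le\operatorname{vol}(V_0).
$$

Moreover, $\rho(\lambda)<q$ whenever $\lambda>\lambda_q$.

*Proof.* All sums below range over agents outside $V_0$. Put $x_v=e^{-\lambda\tau_v}$ and $X=\mathbb E\sum_vd_vx_v$. Terms with a factor $x_v$ are zero when $\tau_v=\infty$.

Let $I_u(t)$ indicate that $u$ is active. Let $g_u(t)=1-e^{-(t-\tau_u)}$ for $t\ge\tau_u$, and $g_u(t)=0$ before then. Define

$$
M_v(t):=\sum_{u\in\mathcal N_v}\big(I_u(t)-g_u(t)\big).
$$

Let $R_v(t)$ count the neighbors of $v$ that are ready but not active. The process $M_v$ jumps by one at rate $R_v$. Between jumps, its derivative is

$$
-\sum_{u\in\mathcal N_v:\ \tau_u\le t}(1-g_u)=-(R_v+M_v).
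$$

The drift of $M_v^2$ is therefore $R_v(2M_v+1)-2M_v(R_v+M_v)\le R_v$. It follows that $e^{-\lambda t}M_v(t)^2-\int_0^te^{-\lambda s}R_v(s)\,ds$ is a bounded supermartingale. Each agent stays ready but inactive for an exponential time of mean one, so optional stopping gives

$$
\mathbb E\big[x_vM_v(\tau_v)^2\big]\le\mathbb E\int_0^\infty e^{-\lambda s}R_v(s)\,ds\le\sum_{u\in\mathcal N_v}\mathbb Ex_u .
$$

Using $M\le\sqrt D/2+M^2/(2\sqrt D)$ and $\sum_v\mathbb Ex_v\le X/D$, we obtain

$$
\mathbb E\sum_vx_vM_v(\tau_v)\le D^{-1/2}X. \tag{5}
$$

When $\tau_v<\infty$, its definition gives

$$
rd_v\le|\mathcal N_v\cap V_0|+\sum_{u\in\mathcal N_v}g_u(\tau_v)+M_v(\tau_v).
$$

Multiply by $x_v$, sum over $v$, and take expectations. The first term contributes at most $\operatorname{vol}(V_0)$, and the last is bounded by (5). In the middle term, a link $\{u,v\}$ with $\tau_v=\tau_u+\ell$ and $\ell\ge0$ contributes

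$$
(1-e^{-\ell})x_v\le\rho(\lambda)(1+e^{\lambda\ell})x_v=\rho(\lambda)(x_u+x_v).
$$

The middle term thus contributes at most $\rho(\lambda)X$, which proves the inequality.

Finally, suppose $\rho(\lambda)\ge q$, with the maximum attained at $\ell>0$. Put $p=1/(1+e^{\lambda\ell})<1/2$. Then $p(1-e^{-\ell})\ge q$, so $p>q$ and $\ell\ge\log\frac p{p-q}$. Hence $\lambda=\ell^{-1}\log\frac{1-p}p\le\lambda_q$. ∎

### B. From contagion to Log Linear Learning

Fix $\varepsilon\in(0,1)$. An agent $i$ with $d_i\ge\varepsilon\bar d$ is *erratic* at time $t$ if it has revised and its latest shock satisfies $|\xi|\ge\varepsilon\beta d_i$. Erratic agents may be numerous, but they do not accumulate in any neighborhood.

**Lemma 4.** Suppose $\beta=o(\log N)$. With probability $1-o(1)$, every agent $v$ with $d_v\ge\varepsilon\bar d$ has fewer than $\varepsilon d_v$ erratic neighbors at all times $t\le\log^2N$.

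*Proof.* At a given time, agents are erratic independently, each with probability at most $2e^{-\varepsilon^2\beta\bar d}\le2N^{-\varepsilon^2}$. A failure at $v$ requires a neighbor's clock to ring while $v$ has at least $\varepsilon d_v-1$ erratic neighbors. For large $N$, the expected number of such rings is at most

$$
(\log^2N)\,d_v2^{d_v}\big(2N^{-\varepsilon^2}\big)^{\varepsilon d_v-1}\le(\log^2N)\big(8N^{-\varepsilon^3/2}\big)^{d_v}.
$$

This is $o(1/N)$ because $d_v\ge\varepsilon\bar d\to\infty$. ∎

**Theorem 1.** If $\beta=o(\log N)$, then every network on $N$ agents satisfies

$$
T_{\mathcal G}\ge(c_q-o(1))\log N .
$$

*Proof.* We may assume that $\mathcal G$ is reliable. Fix $\lambda>\lambda_q$, and take $\varepsilon>0$ so small that $r:=q-2\varepsilon>\rho(\lambda)$. Let $D=\varepsilon\bar d$ and $V_0=\{v\mid d_v<D\}$. By (4), $|V_0|\le2\Delta N^\varepsilon$.

Run LLL from $\mathbf 0$ and the threshold contagion with the same clocks. On the event of Lemma 4, every agent playing $1$ at a time $t\le\log^2N$ is active or erratic. To see this, use induction over the rings. Suppose that $v$ is neither active nor erratic after its revision. It then has fewer than $rd_v$ active neighbors and fewer than $\varepsilon d_v$ erratic ones. Thus $y_v<(q-\varepsilon)d_v$, and $v$ plays $0$.

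Let $t_0=(1-2\varepsilon)\lambda^{-1}\log N$. By Proposition 1 and $\operatorname{vol}(V_0)\le D|V_0|$, the expected number of active agents at time $t_0$ is at most

$$
|V_0|+e^{\lambda t_0}\,\mathbb E\sum_{v\notin V_0}e^{-\lambda\tau_v}=O(N^{1-\varepsilon}).
$$

The expected number of erratic agents is at most $2N^{1-\varepsilon^2}$. With probability $1-o(1)$, at least $N/2$ agents therefore play $0$ at time $t_0$.

Each of these agents, independently, has no revision in the next $(1-\varepsilon)\log N$ units of time with probability $N^{-1+\varepsilon}$. Consequently,

$$
\mathbb P_{\mathbf 0}\big(A(t_0+(1-\varepsilon)\log N)=\mathbf 1\big)\to0 .
$$

By Lemma 1, $T_{\mathcal G}\ge t_0+(1-\varepsilon)\log N$ for large $N$. Let $\varepsilon\downarrow0$ and then $\lambda\downarrow\lambda_q$. ∎

## V. The cost of equal connectivity

Before a wave can travel, some group must switch against its own interest. If all degrees are at least $k$, the $j$-th member of that group gives up a payoff of about $qk-j$ or more. These losses add up to about $q^2k^2/2$. In addition, reliability leaves too few agents of degree below $k_\beta$ to form such a group. The relevant degree is therefore

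$$
K:=\max\{k,k_\beta\}.
$$

We will use the implication

$$
K\to\infty\quad\Longrightarrow\quad\beta K\to\infty. \tag{6}
$$

Indeed, if $\beta K$ were bounded along a subsequence, then $\beta\to0$ along it. This would contradict $\beta K\ge\log(1+1/\beta)$.

As in [7], we bound the flow out of a decreasing set of profiles. At finite $\beta$ we must also account for the number of ways to leave that set.

**Theorem 2.** Let $\beta$ and $k$ depend on $N$ in any way such that $K\to\infty$. Every network with minimum degree at least $k$ satisfies

$$
T_{\mathcal G}\ge\exp\Big(\big(\tfrac{q^2}2-o(1)\big)\beta K^2\Big).
$$

*Proof.* Assume that $\mathcal G$ is reliable. Fix a small $\varepsilon>0$ and put $r=q-2\varepsilon$. Let $V_0=\{v\mid d_v<K\}$ and $H=[N]\setminus V_0$.

Either $V_0$ is empty or $K=k_\beta$. By (4) and (6), for large $N$,

$$
|V_0|\le2\Delta(1+1/\beta)\le\varepsilon K .
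$$

The set $H$ is nonempty. Otherwise this bound would give $\beta N=O(1)$, and the sum in (4) would be of order $N$.

Freeze $V_0$ at $1$. For $v\in H$, let $y_v'$ count the neighbors of $v$ in $H$ that play $1$. Define

$$
\Omega:=\big\{a\in\{0,1\}^H\ \big|\ y'_v<rd_v\text{ for all }v\in H\big\}.
$$

This set is decreasing, contains $\mathbf 0$, and does not contain $\mathbf 1$. Let $\nu$ be the stationary distribution of the frozen process conditioned on $\Omega$. Given the other actions, the $\nu$-probability that $v$ plays $1$ is either zero or its logit probability. Hence

$$
\nu(a_v=1\mid a_{-v})\le e^{\beta(y_v'-(q-\varepsilon)d_v)}\le\kappa:=e^{-\varepsilon\beta K}. \tag{7}
$$

Condition on $a_S=\mathbf 1$ for some $S\subseteq H$, assuming that this event has positive probability. By (7), any further $j$ agents all play $1$ with conditional probability at most $\kappa^j$. For $v\in H\setminus S$, expanding $\prod_u(1+(e^\beta-1)a_u)$ over its neighbors in $H\setminus S$ gives

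$$
\mathbb E_\nu\big[e^{\beta y_v'}\mid a_S=\mathbf 1\big]\le e^{\beta|S|}\big(1+\kappa(e^\beta-1)\big)^{d_v}\le e^{\beta|S|+\varepsilon\beta d_v}.
$$

The last step uses $\kappa(e^\beta-1)\le\beta e^{\beta(1-\varepsilon K)}\le\varepsilon\beta$, which holds for large $N$. Substituting into (7), we get

$$
\nu(a_v=1\mid a_S=\mathbf 1)\le e^{-\beta(rK-|S|)_+}.
$$

Adding agents one at a time, every set $S$ of size $s\ge rK-1$ therefore satisfies

$$
\nu(a_S=\mathbf 1)\le\min\{\kappa^s,e^{-\Gamma}\}\le\kappa^{\varepsilon s}e^{-(1-\varepsilon)\Gamma},\qquad \Gamma:=\tfrac\beta2(r^2K^2-1). \tag{8}
$$

Start the frozen process from $\nu$. Until it leaves $\Omega$, it agrees with the process that rejects all moves out of $\Omega$. By reversibility, the latter process is stationary. An exit requires a ring at a neighbor of some $v\in H$ with $y_v'\ge rd_v-1$. By (8), the probability of an exit by time $t$ is at most

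$$
t\,e^{-(1-\varepsilon)\Gamma}\sum_{v\in H}d_v2^{d_v}\kappa^{\varepsilon(rd_v-1)} .
$$

For large $N$, each summand is at most $(4e^{-\varepsilon^2r\beta K/2})^{d_v}\le e^{-\gamma d_v}$, because both $K$ and $\beta K$ diverge. By (4), the sum is at most $2\Delta$.

The original process started from $\mathbf 0$ stays below the frozen one. Thus

$$
\mathbb P_{\mathbf 0}(A(t)=\mathbf 1)\le2\Delta\,t\,e^{-(1-\varepsilon)\Gamma}.
$$

The theorem follows by letting $\varepsilon\downarrow0$. ∎

**Corollary 1.** The bound

$$
T_{\mathcal G}\ge\exp\Big((C_q-o(1))\frac{\log^2N}{\beta}\Big)
$$

holds in each of the following cases.

1. $\beta=o(\log N)$ and $\mathcal G$ is regular.
2. $\beta$ is fixed and $\mathcal G$ maximizes $\mu_{\mathcal G}(\mathbf 1)$ among connected networks with the same numbers of agents and links.

*Proof.* Assume that $\mathcal G$ is reliable. By Theorem 2, it suffices to show that its minimum degree $k$ is at least $(1-o(1))\bar d$. In case 1 this follows from (4).

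In case 2, let $z\ge d^\circ$ be the average degree. There is a connected network with the same number of links and all degrees in $\{\lfloor z\rfloor,\lfloor z\rfloor+1\}$. Apply Lemma 3 to that network, and apply Lemma 2 and Jensen's inequality to $\mathcal G$. Optimality gives

$$
f(k)+(N-1)\hat f\Big(z+\frac z{N-1}\Big)\le N\hat f(z)+N^{-1+o(1)} .
$$

By convexity and (3), $f(k)\le(1+e^\gamma z)\hat f(z)+N^{-1+o(1)}$. Since $\hat f(z)\le e^{-\gamma(z-1)}$ and $z\ge d^\circ$, we get $f(k)\le N^{-1+o(1)}$, as required. ∎

## VI. Networks that attain both bounds

In Subsections A–C we assume that $N^{-o(1)}\le\beta=o(\log N)$, that $k\le d^\circ$ is an integer, and that $K\to\infty$. We fix $\varepsilon>0$ sufficiently small in terms of $q$, and then take $N$ large. Constants in $O(\varepsilon)$ depend only on $q$. Other implied constants may depend on $\varepsilon$.

### A. Construction

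Let $p$ attain the maximum in (1), and set

$$
z=d^\circ+\varepsilon(1+1/\gamma),\quad d=\lfloor z\rfloor,\quad b=\lceil pd\rceil,\quad h=\big\lceil(\tfrac12+5\varepsilon)K\big\rceil,\quad n=\lceil d/\varepsilon^2\rceil .
$$

Then $d\sim\bar d=N^{o(1)}$ and $K\le d$. The network is built in three steps.

*The funnel.* Let $F=\{1,\dots,n\}$. Link each $j\in F$ to its $w_j$ immediate predecessors, where

$$
w_j=\begin{cases}j-1,& j\le2h+1,\\ \max\{h,\lceil\varepsilon j\rceil\},& j>2h+1.\end{cases}
$$

The last $d+1$ agents of $F$ are called *ports*.

*The layers.* Let $L_0$ consist of $b$ ports. Divide the *bulk* $B=[N]\setminus F$ into layers $L_1,\dots,L_J$ with $|L_j|=\lfloor|L_{j-1}|(d-b)/b\rfloor$, except that the last layer may be smaller. Link each agent of $L_j$ to $b$ *parents* in $L_{j-1}$, assigned by going cyclically through $L_{j-1}$. Every agent then has at most $d-b$ children, and

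$$
J\le(1+o(1))\frac{\log N}{\log\frac{1-p}p}. \tag{9}
$$

*Completion.* Give $\lceil(z-d)|B|\rceil$ bulk agents the target degree $d+1$, and give the others the target $d$. As long as two nonadjacent bulk agents are below their targets, link them. The agents still below target are then pairwise adjacent, so there are at most $d+1$ of them. Bring them to their targets by linking them to ports.

The network is connected. Its average degree is at most $z+o(1)$, since $\operatorname{vol}(F)=O(d^2)=o(N)$. By (3),

$$
\sum_{v\in B}f(d_v)\le N\hat f(z)\le e^{-\varepsilon/2}\Delta. \tag{10}
$$

**Lemma 5.** The funnel has the following properties.

1. $d_j=2h$ for $j\le h+1$, and $d_j\ge\max\{2h,\varepsilon j\}$ for all $j\in F$.
2. For $j>h+1$, we have $w_j\ge\varepsilon j$ and $d_j\le(2+5\varepsilon)w_j$.
3. Each $j\in F$ has at most $3\varepsilon d_j$ links to the bulk.
4. For each fixed $c>0$, $\sum_{j\in F}e^{-c\beta d_j}=O(Ke^{-2c\beta h})=o(K)$.

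*Proof.* Every $i>2h+1$ satisfies $i-w_i\ge h+2$. The first $h+1$ agents thus have no neighbors outside the clique $\{1,\dots,2h+1\}$.

For $j>h+1$ we have $w_j\ge\max\{h,\varepsilon j\}$. If $j\le n-h$, then $j$ is also linked to its $h$ successors. If $j>n-h$, then $w_j\ge\varepsilon(n-h)\ge2h$. This proves 1.

Only ports have links to the bulk. A port $j$ has at most $2(d+1)$ such links, and $2(d+1)\le3\varepsilon w_j$ because $w_j\ge\varepsilon(n-d)$. This proves 3.

If $i>j>h+1$ are linked in $F$, then $i-j\le\max\{h,\varepsilon i+1\}$. Hence $j$ has at most $(w_j+1)/(1-\varepsilon)$ later neighbors in $F$. Adding its earlier neighbors and its bulk neighbors proves 2.

By 1, the sum in 4 is at most $e^{-2c\beta h}\big(2h/\varepsilon+1+1/(c\varepsilon\beta)\big)$. Now apply (6). ∎

In particular, every agent in the network has degree at least $K$.

### B. Starting the switch

**Lemma 6.** Freeze the bulk at $0$. There is a deterministic time

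$$
t_F\le o(\log N)+\exp\Big(\big(\tfrac{q^2}2+O(\varepsilon)\big)\beta K^2\Big)
$$

at which all of $F$ plays $1$ with probability $1-o(1)$.

*Proof.* We first show that the stationary probability $\mu_F$ of this event tends to one. By (2) and Lemma 5, a set $S\subseteq F$ of agents playing $0$ has relative weight at most

$$
\exp\big(-(\gamma-3\varepsilon\beta)\operatorname{vol}(S)+\beta e(S)\big).
$$

If $|S|\le\varepsilon K$, then $e(S)\le\varepsilon\operatorname{vol}(S)$. Since $\beta\le2\gamma$, the weight is at most $e^{-(1-8\varepsilon)\gamma\operatorname{vol}(S)}$. Lemma 5, the choice of $h$ and the bound $e^{-\gamma K}\le\beta$ give

$$
\sum_{j\in F}e^{-(1-8\varepsilon)\gamma d_j}=O\big(Ke^{-(1+\varepsilon)\gamma K}\big)=O\big(\beta Ke^{-\varepsilon\gamma K}\big)=o(1).
$$

The nonempty sets of this kind therefore have total weight $o(1)$.

If $|S|>\varepsilon K$, we use $e(S)\le\operatorname{vol}(S)/2$ to bound the weight by $e^{-\varepsilon\beta\operatorname{vol}(S)}$. These sets have total weight at most

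$$
e^{-\varepsilon K}\prod_{j\in F}\big(1+e^{1-\varepsilon\beta d_j}\big)=e^{-\varepsilon K+o(K)}=o(1).
$$

Thus $\mu_F=1-o(1)$.

Next, start from $\mathbf 0$ and censor the revisions in two stages.

In the first stage, let agents $1,\dots,h+1$ revise alone, in this order, for one unit of time each. If its predecessors have switched, agent $j$ revises and switches with probability

$$
(1-e^{-1})\,\sigma\big(\beta(j-1-2qh)\big)\ge\tfrac14e^{-\beta(2qh-j+1)_+}.
$$

All of them switch with probability at least $4^{-(h+1)}e^{-\beta(2qh+1)^2/2}$.

In the second stage, divide the rest of $F$ into blocks $(j_s,j_{s+1}]$, where $j_0=h+1$ and $j_{s+1}=\min\{n,\lfloor(1+\varepsilon^2)j_s\rfloor\}$. There are $O(\log n)$ blocks. Let each block in turn revise alone for time $2\log n$. With probability at least $1-1/n$, every agent revises during its turn.

Agent $j$ has at most $\varepsilon^2j\le\varepsilon w_j$ predecessors in its own block. If all agents before that block play $1$, Lemma 5 gives

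$$
y_j\ge(1-\varepsilon)w_j\ge(q+\varepsilon)d_j .
$$

Agent $j$ then ends at $1$ provided that its last shock exceeds $-\varepsilon\beta d_j$. Given the clocks, all these shock conditions hold with probability

$$
\prod_j\sigma(\varepsilon\beta d_j)\ge\exp\Big(-\sum_je^{-\varepsilon\beta d_j}\Big)=e^{-o(K)} .
$$

The two stages take time $t_1=h+1+O(\log^2n)$. By (6), they succeed with probability at least

$$
\pi=\exp\Big(-\big(\tfrac{q^2}2+O(\varepsilon)\big)\beta K^2\Big).
$$

By Lemma 1, the uncensored funnel is at $\mathbf 1$ after time $t_1$ with probability at least $\pi$, from every initial profile.

Take $t_F=t_1\lceil K/\pi\rceil$. The funnel visits $\mathbf 1$ by time $t_F$ with probability at least $1-e^{-K}$. By the strong Markov property and Lemma 1, it is at $\mathbf 1$ at time $t_F$ with probability at least $(1-e^{-K})\mu_F=1-o(1)$.

Finally, $\log n\le\log\log N+\gamma K+O(1)$, so

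$$
t_F\le(\log\log N)^2\exp\Big(\big(\tfrac{q^2}2+O(\varepsilon)\big)\beta K^2\Big).
$$

The inequality $xy\le x^{1+1/\varepsilon}+y^{1+\varepsilon}$ gives the stated bound. ∎

### C. Spreading the switch

**Lemma 7.** Freeze the funnel at $1$ and start the bulk from $\mathbf 0$. There is a deterministic time $t_B\le(c_q+O(\varepsilon))\log N$ at which all of $B$ plays $1$ with probability at least $\exp(-e^{-\varepsilon/2}\Delta)-o(1)$.

*Proof.* Let $m=\lceil(q+2\varepsilon)(d+1)\rceil$, which is less than $b$. We define times $\tau_v$ layer by layer, writing $W_v$ for the wait from $\tau_v$ to the next ring of $v$. For $v\in L_1$, put $\tau_v=0$. For later layers, let $\tau_v$ be the $m$-th smallest of the times $\tau_u+W_u$ over the parents $u$ of $v$. Each $\tau_v$ depends only on the clocks of earlier layers. Hence the $W_v$ are independent exponential variables of mean one.

On the event of Lemma 4, every $v\in B$ satisfies

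$$
y_v(t)\ge(q+\varepsilon)d_v\qquad\text{for }\tau_v\le t\le\log^2N. \tag{11}
$$

This is clear in $L_1$, and we proceed by induction over the layers. A parent $u$ with $\tau_u+W_u\le t$ last revised after $\tau_u$. By (11) for $u$, it plays $1$ unless it is erratic. Thus $y_v(t)\ge m-\varepsilon d_v\ge(q+\varepsilon)d_v$.

We now bound the times $\tau_v$. Let $Y_v$ be the $m$-th smallest of the waits $W_u$ of the parents of $v$. Then $\tau_v\le Y_v+\max_u\tau_u$, with the maximum over those parents. Hence $\max_v\tau_v$ is bounded by the largest sum of the $Y_v$ along a chain of parents and children starting in $L_1$, where we put $Y_v=0$ on $L_1$. There are at most $Jd^J$ such chains.

Along one chain, the variables $Y_v$ are independent, because they depend on different layers. Outside $L_1$, each is a sum of independent exponential variables with rates $b,b-1,\dots,b-m+1$. Therefore

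$$
\mathbb Ee^{\sqrt d\,Y_v}=\prod_{i=0}^{m-1}\Big(1-\frac{\sqrt d}{b-i}\Big)^{-1}=e^{(\ell+o(1))\sqrt d},\qquad\ell:=\log\frac p{p-q-2\varepsilon}.
$$

With $t_2=(\ell+\varepsilon)J$, Markov's inequality gives

$$
\mathbb P\big(\max_v\tau_v>t_2\big)\le Jd^Je^{-(\varepsilon-o(1))J\sqrt d}\to0. \tag{12}
$$

Set $t_B=t_2+(1+\varepsilon)\log N$. By (1) and (9), $t_B\le(c_q+O(\varepsilon))\log N$.

It remains to remove the last errors, for which we use a contraction argument in the manner of path coupling [15]. Couple $A$ with a copy $A^+\ge A$ started from $\mathbf 1$, and let $Z(t)$ count their disagreements. Let $\zeta$ be the first time $t\ge t_2$ at which some $v\in B$ has $y_v<(q+\varepsilon)d_v$ in $A$. By (11) and (12), $\mathbb P(\zeta\le t_B)\to0$.

Since $\sigma'(x)\le e^{-x}$, a revision of $v$ during $[t_2,\zeta)$ leaves a disagreement at $v$ with probability at most $\beta e^{-\varepsilon\beta d}(y_v^+-y_v)$. On this interval, the drift of $Z$ is thus at most

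$$
-\big(1-\beta(d+1)e^{-\varepsilon\beta d}\big)Z=-(1-o(1))Z .
$$

It follows that

$$
\mathbb E\big[Z(t_B);\ \zeta>t_B\big]\le Ne^{-(1-o(1))(1+\varepsilon)\log N}\to0 .
$$

So $A(t_B)=A^+(t_B)$ with probability $1-o(1)$. By Lemma 1, $A^+(t_B)=\mathbf 1$ with probability at least $\mu_B$. Lemma 3 and (10) complete the proof. ∎

### D. Optimality

**Theorem 3.** Suppose $N^{-o(1)}\le\beta=o(\log N)$. Let $k\le d^\circ$ be an integer with $K=\max\{k,k_\beta\}\to\infty$. There is a connected network on $N$ agents, with minimum degree at least $k$ and average degree at most $d^\circ+o(1+1/\beta)$, such that

$$
T_{\mathcal G}\le(c_q+o(1))\log N+\exp\Big(\big(\tfrac{q^2}2+o(1)\big)\beta K^2\Big).
$$

All but $\bar d^{\,1+o(1)}$ of its agents have one of two consecutive degrees.

*Proof.* Start the network of Subsection A from $\mathbf 0$. Allow only the funnel to revise until time $t_F$, and only the bulk for a further time $t_B$. By Lemmas 6 and 7, the final profile is $\mathbf 1$ with probability at least $\exp(-e^{-\varepsilon/2}\Delta)-o(1)$. For large $N$, this exceeds $e^{-\Delta}=1-\delta$.

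By Lemma 1, removing the censoring can only increase this probability. Hence $T_{\mathcal G}\le t_F+t_B$. The theorem follows by letting $\varepsilon$ tend to zero sufficiently slowly with $N$. ∎

Theorems 1 and 2 show that each of the two terms is necessary, with its constant, whatever the number of links.

**Corollary 2 (The optimal time).** For every fixed $\beta>0$,

$$
\min_{\mathcal G}T_{\mathcal G}=(c_q+o(1))\log N .
$$

This is attained by connected networks with only $o(N)$ more links than the sparsest reliable network.

*Proof.* Apply Theorem 3 with $k=\lceil(\log\log N)^{1/3}\rceil$, together with Theorem 1 and Lemma 2. ∎

**Remark 1.** For fixed $\beta$, a reliable network has average degree of order at least $\log N$. By Theorems 2 and 3, polynomial coordination time is compatible with minimum degree at least $k$ if and only if $k=O(\sqrt{\log N})$. Some agents must therefore be far less connected than the average agent.

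We finally turn to the design objective of [1], now with a deadline. Let $\beta^{\min}(N,T)$ be the infimum of those $\beta>0$ for which some connected network on $N$ agents has $T_{\mathcal G}\le T$.

**Corollary 3 (The least rationality for a deadline).** If $2c_q\log N\le T\le\exp(N^{o(1)})$, then

$$
\beta^{\min}(N,T)=(C_q+o(1))\frac{(\log\log T)^2}{\log T}.
$$

*Proof.* Take $k=1$, so that $K=k_\beta\to\infty$ as $\beta\to0$. The exponent

$$
\tfrac{q^2}2\beta k_\beta^2=C_q\frac{\log^2(1+1/\beta)}\beta
$$

is decreasing in $\beta$. At $\beta=c(\log\log T)^2/\log T$, it equals $(C_q/c+o(1))\log T$.

If $c<C_q$, Theorem 2 gives $T_{\mathcal G}>T$ for every network, at this and every smaller $\beta$. If $c>C_q$, the hypotheses of Theorem 3 hold. It provides a network with

$$
T_{\mathcal G}\le(c_q+o(1))\log N+T^{C_q/c+o(1)}\le T
$$

for large $N$. ∎

**Remark 2.** Without a deadline, $\beta=O(N^{-1}\log N)$ suffices on the complete graph [3, Theorem 4]. With the deadline $N^a$, for fixed $a>0$, no number of links brings the required rationality below order $(\log\log N)^2/\log N$. By Corollary 1, regular networks need $\beta=\Omega(\log N)$ to meet that deadline.

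## VII. An example

Take $\theta=N/4$ and $\beta=1$, so that $q=1/4$. The inequality $\log\frac{1-p}p\le\frac12\log\frac p{p-1/4}$ is equivalent to $(3p-1)^2\ge0$. Hence $\lambda_q=1/2$, attained at $p=1/3$. We obtain $c_q=3$ and $C_q=1/18$.

Reliability requires an average degree of at least $(\frac43-o(1))\log N$. In the network of Section VI, each bulk agent has about a third of its links to its parents, and the layers roughly double in size. This network coordinates in time $(3+o(1))\log N$, and no network is asymptotically faster. Every regular network needs time at least $\exp\big((\frac1{18}-o(1))\log^2N\big)$.

## VIII. Conclusions and future work

We studied the design of networks for coordination in finite time, from the worst initial profile and with a unique risk-dominant action. At fixed rationality and for large $N$, a single network has both the least coordination time and the least number of links, to leading order. Its connectivity is almost equal among almost all agents. The exceptions are essential, since exact equality raises the time from logarithmic to superpolynomial. We also determined how far connectivity can compensate for a lack of rationality under a deadline.

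Our results are asymptotic, and we have not quantified the error terms at practical values of $N$. The regime in which $\beta$ is of order $\log N$, where reliable networks can have bounded degree, remains open. So does the symmetric game $q=1/2$. It would also be useful to treat heterogeneous rationality, where a few noisy agents might take the place of the weakly connected ones.
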